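# The exact price of unknown dependence in bandit multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit multiple testing, applying e-BH to one e-process per arm controls the false discovery rate for any exploration rule and any dependence between arms. This guarantee concerns an average. To keep the realized false discovery proportion (FDP) below $\gamma$ with probability $1-\beta$, existing methods that allow arbitrary dependence must lower the test level from about $\gamma$ to about $\gamma\beta$. We determine how much of this loss is necessary. Suppose that at most $m$ arms are queried per round, and that each e-process gains or loses at most a fraction $\eta$ of its value per round. We give an FDP bound computed from the observed covariation of the e-processes. It holds in finite samples and at all times, for composite nulls, any exploration rule and arbitrary dependence. When $\eta$ is small and the dependence happens to be weak, the resulting procedure asymptotically makes all $r$ discoveries of the uncorrected Benjamini–Hochberg procedure at any level below
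$$\delta^*=\gamma\,\beta^{\,\eta\min\{1,\;m/(\gamma r)\}}.$$
We prove that no valid procedure can guarantee this above $\delta^*$, even on independent arms. For fixed $\beta$, the loss disappears when bets or queries are small, as do the usual logarithmic corrections for dependence and adaptivity.

## 1 Introduction to FDP control in bandit experiments

Consider a scientist who screens thousands of drug candidates in batches and moves resources toward those that look promising. Candidates in the same batch may share a laboratory, a reagent or a group of patients, so their outcomes can be dependent in ways that she cannot model. She will run the screen once, and she wants to know how many of *her* discoveries are false.

Control of the false discovery rate (FDR) does not tell her. Under dependence, an FDR of 5% is compatible with one screen in twenty being entirely wrong. She could ask for a bound on the FDP that holds with high probability, but the standard bounds for arbitrary dependence are very conservative. They remain so when her measurements are in fact independent, because the final p-values or e-values do not reveal this.

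A sequential experiment records more than final values: it shows how the evidence for different arms moved together. We determine what this record is worth.

**Past work.** Jamieson and Jain (2018) introduced bandit multiple testing for independent arms. They apply the Benjamini–Hochberg (BH) procedure to p-processes, with a logarithmic correction for adaptivity. Xu, Wang and Ramdas (2021), henceforth XWR, allow composite nulls and joint queries of dependent arms. They show that e-BH (Wang and Ramdas, 2022) controls the FDR with no correction, whereas their guarantee for BH loses the factor $\log k$ of Benjamini and Yekutieli (2001). Running maxima of e-processes do require a correction in the worst case (Tavyrikov, Goeman and de Heide, 2025; arXiv:2612.26661). Lin et al. (2026) study sample complexity in this framework. FDP bounds for dependent arms are outside the scope of these results on the FDR.

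Under independence, Katsevich and Ramdas (2020) give simultaneous FDP bounds. Meah, Blanchard and Roquain (2024) give bounds that converge to the nominal level on the BH set. Under arbitrary dependence, one can use the procedures of Lehmann and Romano (2005) or closed testing with averaged e-values (Vovk and Wang, 2023; Vovk, 2026). When most hypotheses are null, these lose the factor $1/\beta$ of Markov's inequality. Sharper methods rely on a known dependence model, an invariance of the joint null law, or asymptotics (Romano and Wolf, 2007; Delattre and Roquain, 2015; Hemerik, 2025), and they are built for fixed designs.

Several of our ingredients are borrowed. Owen (2005) relates the variability of false discoveries to correlations. Our supermartingale is of empirical Bernstein type (Fan, Grama and Liu, 2015; Howard et al., 2021). Using covariance to improve on averaged bets appears, for a single multivariate null, in arXiv:2612.14533. Our lower bounds hide a rare event, in the manner of Bahadur and Savage (1956).

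**Our contribution.** We give a new evidence component for the framework of XWR and show that it is asymptotically optimal in the worst case over exploration rules and e-processes.

1. It bounds the FDP at all times, with no assumption on the dependence (Theorem 1).
2. If the dependence happens to be weak, its output contains the BH set at levels below $\delta^*$, for every exploration rule (Theorem 2).
3. No valid procedure can improve $\delta^*$ (Theorem 3). When all arms are queried together, every valid procedure can lose nearly all its power above $\delta^*$, already when testing bounded means (Theorem 4).

| What is known about the dependence | Method | BH level that can be matched |
|---|---|---|
| Arms are independent | Chernoff bound | $\gamma$ |
| Nothing | Markov's inequality | $\gamma\beta$ |
| Nothing | This paper (optimal) | $\gamma\beta^{\eta\min\{1,m/(\gamma r)\}}$ |

*Table 1: First-order comparison when BH makes $r$ discoveries and we require $\mathbb P(\mathrm{FDP}>\gamma)\le\beta$.*

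**Formal problem setup.** There are $k\ge2$ arms, divided into unknown sets $\mathcal H_0$ of nulls and $\mathcal H_1$ of non-nulls. Let $(\mathcal F_t)$ be the filtration of the experiment. In round $t$, an arbitrary exploration rule queries an $\mathcal F_{t-1}$-measurable set $\mathcal I_t$ of at most $m$ arms. We call $m$ the *width*. The standard bandit has $m=1$, and full feedback has $m=k$.

Arm $i$ has an e-process, or wealth,
$$E_{i,0}=1,\qquad E_{i,t}=E_{i,t-1}(1+Y_{i,t}).$$
The returns $Y_{i,t}$ are adapted, vanish for $i\notin\mathcal I_t$, and satisfy
$$|Y_{i,t}|\le\eta\le1,\qquad \mathbb E[Y_{i,t}\mid\mathcal F_{t-1}]\le0\quad\text{for } i\in\mathcal H_0. \tag{1}$$
Validity will require nothing else. In particular, the dependence between arms may change over time in response to the data.

The *stake* $\eta$ is a design choice. To test that rewards $X\in[-1,1]$ have mean at most zero, take $Y=\lambda X$ with a predictable bet $\lambda\in[0,\eta]$. For $\pm1$ rewards with mean $\Delta>0$, the log-optimal bet is $\lambda=\Delta$, so weak signals call for small stakes anyway. For a general null, any conditional e-variable $e$ gives a return $Y=\eta\min\{e-1,1\}$.

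Write $\mathrm{FDP}(\mathcal S)=|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)$. Throughout, $0<\delta<\gamma\le1/2$ and $\beta\in(0,1)$. We seek large rejection sets $\mathcal S_t$ such that
$$\mathbb P\Big(\sup_t\mathrm{FDP}(\mathcal S_t)>\gamma\Big)\le\beta. \tag{2}$$

## 2 Technical preliminaries

### 2.1 Threshold sets and the BH benchmark

For $x\ge1$, define
$$\sigma_i(x)=\inf\{t\ge0:E_{i,t}\ge x\},\qquad \mathcal R_t(x)=\{i:\sigma_i(x)\le t\},\qquad V_t(x)=|\mathcal R_t(x)\cap\mathcal H_0|.$$

Our benchmark $\mathrm{BH}_t$ is BH at level $\delta$, with no correction, applied to the p-processes $1/\max_{s\le t}E_{i,s}$. It is the largest set $\mathcal S$ with $\mathcal S\subseteq\mathcal R_t(k/(\delta|\mathcal S|))$, and it contains the e-BH set at level $\delta$. Its maximality implies
$$|\mathcal R_t(x)|\le\max\{|\mathrm{BH}_t|,\ k/(\delta x)\}\qquad\text{for all }x\ge1. \tag{3}$$
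Indeed, if $|\mathcal R_t(x)|\ge k/(\delta x)$, then $\mathcal R_t(x)$ is itself a candidate for $\mathcal S$.

### 2.2 Two supermartingale facts

**Fact 1 (Ville's inequality).** If $(M_t)$ is a nonnegative supermartingale with constant $M_0$, then $\mathbb P(\exists t:M_t\ge x)\le M_0/x$.

It follows that $\mathbb E V_\infty(c)\le k/c$, and so $V_\infty(c)\le k/(\beta c)$ with probability at least $1-\beta$. The BH threshold for $r$ discoveries is $c=k/(\delta r)$, which gives the second row of Table 1.

If the returns are conditionally independent across arms, then $\prod_{i\in\mathcal H_0}(1+\lambda\min\{E_{i,t\wedge\sigma_i(c)}/c,1\})$ is a supermartingale for each $\lambda>0$. This yields a Chernoff bound for $V_\infty(c)$ around $k/c$, and hence the first row when $\log(1/\beta)=o(r)$.

**Fact 2 (Tropp, 2011).** Let $(A_s)$ be adapted symmetric $q\times q$ matrices with $0\preceq A_s\preceq I$. Then
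$$\operatorname{tr}\exp\Big(\sum_{s\le t}\big(A_s-2\,\mathbb E[A_s\mid\mathcal F_{s-1}]\big)\Big)$$
is a nonnegative supermartingale starting at $q$.

This is Tropp's trace-exponential supermartingale, combined with the bound $\log\mathbb Ee^{A}\preceq(e-1)\mathbb EA$.

## 3 Measuring the dependence: a new evidence component

Imagine a portfolio that holds the e-processes of the null arms. An excess of false discoveries means that this portfolio made a profit. It can lose at most a fraction $\eta$ per round, so a gambler can leverage it nearly $1/\eta$ times without risking debt. If its path was smooth, the leveraged profit would be large enough to make the outcome implausible by Fact 1. We do not know which arms are null, but we can check smoothness for all subsets of arms at once.

The portfolio has three parameters. It buys an arm when its wealth reaches $a$, stops enlarging the position above $z$, and sells at $c$. For $1\le a,z\le c$, set
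$$G_{i,s}=\min\{E_{i,s-1}/z,\,1\}\;Y_{i,s}\;\mathbf 1\{\sigma_i(a)<s\le\sigma_i(c)\},$$
$$B_t=\frac1z\sum_{i\in\mathcal R_t(a)}E_{i,\sigma_i(a)},\qquad Q_t=\max_{A\subseteq[k]}\ \sum_{s\le t}\Big(\sum_{i\in A}G_{i,s}\Big)^2 .$$
Here $B_t$ bounds the amount invested, and $Q_t$ bounds the quadratic variation of the null portfolio. Both are observable. Buying late discards variation that accumulates far below the threshold. Capping the positions limits the loss in one round to $\eta m$.

We tune the parameters over a grid. Let
$$L=\lceil\log_2k\rceil+2,\qquad \mathcal G=\{2^{j/L}:j=0,\dots,L^2\},\qquad \ell=\log(2|\mathcal G|^5/\beta).$$
Thus $\ell=\log(1/\beta)+O(\log\log k)$. For $c\in\mathcal G$, define
$$\overline V_t(c)=\min\ \frac{b\,\min\big\{e^{\eta\ell+\rho_t},\ 1+\eta m\ell/b+\rho_t\big\}}{1+\log(c/z)},\qquad \rho_t=u\ell+\frac{Q_t}{2ub^2}. \tag{4}$$
The outer minimum is over $a,z,b,1/u\in\mathcal G$ with $a,z\le c$ and $b\ge B_t$.

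> **Algorithm 1.** *Input:* any exploration rule, e-processes satisfying (1), and levels $\gamma,\beta$. For $t=1,2,\dots$:
> 1. Query $\mathcal I_t$ and update the e-processes.
> 2. Find the smallest $c\in\mathcal G$ with $\overline V_t(c)\le\gamma|\mathcal R_t(c)|$.
> 3. Output $\mathcal S_t=\mathcal R_t(c)$, or $\mathcal S_t=\emptyset$ if there is no such $c$.

**Theorem 1 (Validity).** *Under (1),*
$$\mathbb P\big(V_t(c)\le\overline V_t(c)\text{ for all }t\text{ and all }c\in\mathcal G\big)\ge1-\beta.$$
*Consequently, Algorithm 1 satisfies (2), and $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\gamma+\beta$.*

All proofs are in Appendix B.

**Computation.** The maximum over subsets can be avoided. Let $\Gamma=\sum_{s\le t}G_sG_s^\top$, and let $\widetilde Q_t$ be the least trace of a diagonal matrix $D\succeq\Gamma$. This is a semidefinite program, and $\widetilde Q_t\ge Q_t$. By duality and Nesterov (1998),
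$$\widetilde Q_t\le\frac\pi2\max_{v\in\{\pm1\}^k}v^\top\Gamma v\le2\pi Q_t.$$
Theorems 1 and 2 therefore also hold with $\widetilde Q_t$ in place of $Q_t$.

## 4 Power guarantees for weakly dependent arms

To analyze power, we describe the actual rewards by two numbers $\mu$ and $w$. The algorithm knows neither of them.

- **(A1)** Each $(E_{i,t})$ is a supermartingale or a submartingale, and $|\mathbb E[Y_{i,t}\mid\mathcal F_{t-1}]|\le\mu$.
- **(A2)** For all $i$ and $t$, $\sum_j\operatorname{Corr}(Y_{i,t},Y_{j,t}\mid\mathcal F_{t-1})_+\le w$, where $w\ge1$. A correlation with a constant counts as zero.

The first part of (A1) holds for i.i.d. bounded rewards with nonnegative bets. One can always take $\mu=\eta$, and $\mu=O(\eta^2)$ when the means are $O(\eta)$. In (A2), one can always take $w=m$. Independent or negatively correlated returns give $w=1$.

**Theorem 2 (Power).** *Assume (1), (A1) and (A2). Fix $r\in[1/\delta,k]$, $p\in(0,1)$ and an integer $J\ge2$. Put $\kappa=\mu+\eta^2\log(L/\eta)$ and*
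$$\varepsilon=\min\left\{\sqrt{\frac{m\ell}{pr}},\ \ \sqrt{\frac{w\ell}{pr}}+J\sqrt{\frac{\kappa\ell}{p}}+\frac{|\mathcal H_1|}{2^Jr}\right\}. \tag{5}$$
*There is a constant $C$, depending only on $\delta$, such that the following holds with probability at least $1-p$. At every time $t$ with $r\le|\mathrm{BH}_t|\le2r$ and*
$$\log\frac\gamma\delta\ \ge\ \eta\ell\,\min\Big\{1,\frac{m}{\gamma|\mathrm{BH}_t|}\Big\}+C\Big(\varepsilon+\frac1L\Big), \tag{6}$$
*Algorithm 1 outputs $\mathcal S_t\supseteq\mathrm{BH}_t$.*

A union bound covers wider ranges of $|\mathrm{BH}_t|$. The first term on the right of (6) has constant exactly one. It is the price of dependence that the data cannot rule out, and it remains when the arms are independent.

**Corollary 1 (No correction is needed).** *Assume (A1) and (A2). Let $k\to\infty$ with $\delta<\gamma$ fixed and $\beta\ge1/\log k$. Suppose that either*

- *$(m/r)\log\log k\to0$, or*
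- *$(\eta+w/r)\log\log k\to0$ and $|\mathcal H_1|=O(r)$.*

*Then, with probability tending to one, $\mathcal S_t\supseteq\mathrm{BH}_t$ at every $t$ with $r\le|\mathrm{BH}_t|\le2r$.*

With $\beta=1/\log k$, Algorithm 1 also controls the FDR at $\gamma+o(1)$ at every stopping time. So in these regimes it asymptotically removes both corrections that XWR apply to p-processes. The first case covers their graph bandit on any graph of bounded degree, for every $\eta\le1$ and every dependence structure.

## 5 Matching lower bounds

Fix the null hypotheses, an exploration rule and a horizon $T$. A *procedure* is any randomized map from all observed data to a rejection set. We call it *valid* if $\mathbb P(\mathrm{FDP}>\gamma)\le\beta$ whenever the reward vectors are i.i.d. across rounds, with any joint law across arms. This asks for less than Theorem 1 provides, since it concerns only one time.

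**Theorem 3 (Optimality for every width).** *For each $\gamma'\in(\gamma,1)$ there is $\theta>0$, and for each $\zeta\in(0,1)$ there is $r_0=r_0(\delta,\gamma,\gamma',\zeta)$, with the following property. Let $r\in[r_0,\theta k]$ be an integer, let $p\in(\beta,1)$, and suppose that*
$$\log\frac{\gamma'}\delta\ <\ \eta\log\frac p\beta\ \min\Big\{1,\frac m{\gamma'r}\Big\}. \tag{7}$$
*Then there is an experiment with point nulls, width $m$ and stake $\eta$, and an instance with independent arms and i.i.d. rewards, such that:*

1. *(A1) and (A2) hold with $\mu=\eta^2$ and $w=1$;*
2. *with probability at least $1-\zeta$, $\mathrm{BH}_T$ makes between $r$ and $2r$ discoveries, all of them true;*
3. *every valid procedure makes at most $(1-\theta)r$ discoveries, with probability at least $1-p$.*

Conditions (6) and (7) meet in the limit.

**Corollary 2 (The exact price).** *Let $k\to\infty$ with $\delta<\gamma$ fixed. Suppose that $\eta\log\log k\to0$, that $\eta\log(1/\beta)$ is bounded, that $\ell=o(r)$, and that*
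$$\gamma\,\beta^{\,\eta\min\{1,\;m/(\gamma r)\}}\to\delta^*.$$
*Call a sequence of problems regular if (A1) and (A2) hold with $\mu=o(\eta)$ and $w\ell=o(r)$, and $|\mathcal H_1|=O(r)$.*

1. *If $\delta<\delta^*$, then on every regular sequence, with probability tending to one, $\mathcal S_t\supseteq\mathrm{BH}_t$ whenever $r\le|\mathrm{BH}_t|\le2r$.*
2. *Suppose that $\delta>\delta^*$ and that $r/k$ tends to a small enough positive constant. Then for each $\zeta>0$ there is a regular sequence with independent arms on which the following holds for large $k$. For every valid procedure, with probability at least $1-\zeta$, we have $r\le|\mathrm{BH}_T|\le2r$ and the procedure makes fewer than $r$ discoveries.*

With full feedback, the same threshold appears for the standard test of a bounded mean, and the loss above it is almost total.

**Theorem 4 (Collapse of power).** *Let $\Lambda>\gamma/\delta$ and $\zeta\in(0,1)$. There are constants $c$ and $k_0$ such that the following holds for all $k\ge k_0$ and all $\eta,\beta,p$ with $(p/\beta)^\eta\ge\Lambda$.*

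*Let the rewards $X_{i,t}$ lie in $[-1,1]$, let each null state that the mean is at most zero, and use the returns $Y_{i,t}=\eta X_{i,t}$. In each round, query every arm whose wealth has not reached $c$. Then there are a horizon $T$ and a two-point prior on reward laws such that, for independent arms drawn from this prior:*

1. *e-BH at level $\delta$ makes at least $k/(\delta c)$ discoveries, all true, with probability at least $1-\zeta$;*
2. *every valid procedure makes fewer than $\zeta k/c$ discoveries, with probability at least $1-p-\zeta$.*

## 6 Conclusion

A bandit experiment can certify its own FDP without a model for the dependence between arms. For small stakes and weak dependence, the only first-order obstacle is a common shock that never occurred. Such a shock can put a fraction $\eta$ of the wealth of $m$ arms at risk in each round. Guarding against it reduces the attainable BH level by exactly the factor $\beta^{\eta\min\{1,m/(\gamma r)\}}$.

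Our results have three limitations. They concern supermartingales with bounded returns, which form a subclass of e-processes. The grid and constants in (4) were chosen for the proofs, and we have not evaluated the method numerically. Finally, under strong dependence our bound remains valid but may be worse than Markov's inequality. One can take the smaller of the two after splitting $\beta$, and the optimal bound in that regime remains open.

## A Two technical lemmas

Write $\mathbb E_{s-1}=\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$. For $x\ge1$, *phase $x$* of arm $i$ consists of the rounds $s$ with $\sigma_i(x)<s\le\sigma_i(2x)$. Define $y^x_{i,s}=(E_{i,s}-E_{i,s-1})/(2x)$ in those rounds, and $y^x_{i,s}=0$ otherwise.

**Lemma 1.** *Under (1) and (A1), $|y^x_{i,s}|\le\eta$ and $|\mathbb E_{s-1}y^x_{i,s}|\le\mu$. On $\{\sigma_i(x)<\infty\}$,*
$$\mathbb E\Big[\sum_s|\mathbb E_{s-1}y^x_{i,s}|\ \Big|\ \mathcal F_{\sigma_i(x)}\Big]\le2,\qquad \mathbb E\Big[\sum_s(y^x_{i,s})^2\ \Big|\ \mathcal F_{\sigma_i(x)}\Big]\le8.$$

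*Proof.* The process $Z_s=E_{i,s}/(2x)$ lies in $[0,1]$ before each round of the phase and in $[0,2]$ after it. This gives the pointwise bounds.

Now work up to a finite horizon. The conditional drifts all have one sign. Their expected absolute sum is therefore the absolute expected change in $Z$ over the phase, which is at most $2$. Within the phase,
$$(y^x_{i,s})^2=Z_s^2-Z_{s-1}^2-2Z_{s-1}y^x_{i,s}.$$
Summing and taking expectations gives at most $4+2\cdot2=8$. Monotone convergence removes the horizon. ∎

The next lemma controls all subsets of arms at once, using only second moments and with no logarithm of the dimension.

**Lemma 2.** *Let $(y_s)$ be adapted with values in $[-\eta,\eta]^N$, and put $P_{ij}=\mathbb E\sum_s(\mathbb E_{s-1}[y_{i,s}y_{j,s}])_+$. Given $K$ predictable sequences $(\alpha_s)$ with values in $[0,1]^N$, let*
$$Q^*=\max_{\alpha}\max_{A\subseteq[N]}\sum_s\Big(\sum_{i\in A}\alpha_{i,s}y_{i,s}\Big)^2.$$
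*Then*
$$\mathbb EQ^*\le2\sum_{i,j}P_{ij}+2\eta^2N\sum_iP_{ii}+4\eta^2N^2\big(1+\log(2K/\eta^2)\big).$$

*Proof.* Let $q=\min\{N,\lceil\eta^{-2}\rceil\}$ and $M=\lceil N/q\rceil$. Then $q\le2/\eta^2$, $M\le1+\eta^2N$ and $Mq\le2N$. Add zero coordinates until there are $Mq$ of them, and partition them into $M$ groups of size $q$.

Fix a group $g$. For each $\alpha$, let $v_s=(\alpha_{i,s}y_{i,s})_{i\in g}$ and apply Fact 2 to $A_s=v_sv_s^\top/(\eta^2q)$. Add the resulting $K$ supermartingales, and let $U_g\ge0$ be the logarithm of the supremum of the sum. Fact 1 gives $\mathbb EU_g\le1+\log(Kq)$. For every $\alpha$ and $t$,
$$\sum_{s\le t}v_sv_s^\top\preceq2\sum_{s\le t}\mathbb E_{s-1}[v_sv_s^\top]+\eta^2qU_gI.$$
Evaluate this quadratic form at the indicator of $A\cap g$, whose squared norm is at most $q$. Cauchy–Schwarz across the $M$ groups then gives
$$\mathbb EQ^*\le M\sum_g\Big(2\sum_{i,j\in g}P_{ij}+\eta^2q^2\big(1+\log(Kq)\big)\Big).$$
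This holds for every partition, so we may average over a uniformly random one. Two distinct coordinates share a group with probability at most $1/M$. Hence
$$\mathbb EQ^*\le2M\sum_iP_{ii}+2\sum_{i\ne j}P_{ij}+\eta^2(Mq)^2\big(1+\log(Kq)\big).$$
The bounds on $q$, $M$ and $Mq$ finish the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

Fix $(a,z,c,b,u)$ with $a,z\le c$. The process $S_t=\sum_{s\le t}\sum_{i\in\mathcal H_0}G_{i,s}$ is a supermartingale, and $\sum_{s\le t}(\Delta S_s)^2\le Q_t$.

Let $\varphi(y)=y$ for $y\le1$ and $\varphi(y)=1+\log y$ for $y\ge1$. This function is concave and increasing. For $y\ge0$ it satisfies $y\varphi'(y)=y\wedge1\le\varphi(y)\le y$. Define
$$W_t=\sum_{i\in\mathcal H_0\cap\mathcal R_t(a)}\varphi\big(E_{i,t\wedge\sigma_i(c)}/z\big).$$
When $\sigma_i(a)<s\le\sigma_i(c)$, concavity gives $\varphi(E_{i,s}/z)-\varphi(E_{i,s-1}/z)\le G_{i,s}$. Summing, we obtain
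$$\big(1+\log(c/z)\big)V_t(c)\le W_t\le B_t+S_t. \tag{8}$$
Each open position $\min\{E_{i,s-1}/z,1\}$ is at most one, and is at most the corresponding term of $W_{s-1}$. At most $m$ arms move in a round, so
$$\Delta S_s\ge-\eta\min\{m,W_{s-1}\}. \tag{9}$$

Let $(h,\theta)$ be either of the pairs
$$h(y)=\varphi(1+y/b)-1,\quad\theta=\eta;\qquad\qquad h(y)=y/b,\quad\theta=\eta m/b.$$
In both cases $h$ is concave, $h(0)=0$ and $0<h'\le1/b$. Put
$$D_s=h'(S_{s-1})\,\Delta S_s\,\mathbf 1\{B_{s-1}\le b\}.$$
Then $\mathbb E_{s-1}D_s\le0$. We also have $D_s\ge-\theta$. For the second pair this is immediate from (9). For the first pair it follows from (8), (9) and $h'(y)=1/(b+y_+)$.

Let $\lambda=1/(\theta+u)$, so that $1+\lambda D_s\ge\lambda u$ and $0<\lambda u\le1$. Then $\prod_{s\le t}(1+\lambda D_s)$ is a nonnegative supermartingale, and
$$\lambda D_s-\log(1+\lambda D_s)=\int_0^{\lambda D_s}\frac{v}{1+v}\,dv\le\frac{\lambda D_s^2}{2u}.$$
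By Fact 1, with probability at least $1-e^{-\ell}$,
$$\sum_{s\le t}D_s\le(\theta+u)\ell+\frac1{2u}\sum_{s\le t}D_s^2\qquad\text{for all }t.$$

Suppose that $B_t\le b$. Since $B$ is nondecreasing, all indicators up to time $t$ equal one. Concavity gives $h(S_t)\le\sum_{s\le t}D_s$, and we also have $\sum_{s\le t}D_s^2\le Q_t/b^2$. Thus $h(S_t)\le\theta\ell+\rho_t$. The two choices of $h$ yield
$$b+S_t\le be^{\eta\ell+\rho_t}\qquad\text{and}\qquad b+S_t\le b\,(1+\eta m\ell/b+\rho_t).$$
Combine these with (8), and take a union bound over at most $2|\mathcal G|^5$ choices. The claims about Algorithm 1 follow from its definition and from $\mathrm{FDP}\le1$. ∎

### B.2 Proof of Theorem 2

Here $\lesssim$ hides constants that depend only on $\delta$. Put $c_0=k/(\delta r)\in(1,k]$. Call $t$ *relevant* if $r\le|\mathrm{BH}_t|\le2r$.

If the first expression in (5) is the smaller, take $a=1$. Otherwise, let $a$ be the largest power of two not exceeding $\max\{1,2^{-J}c_0\}$. Let $\mathcal X$ be the set of powers of two in $[a,c_0)$. In the second case, $|\mathcal X|\le J+1$.

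**Step 1: the covariation.** Fix $x\in\mathcal X$ and let $N_x=\lfloor2rc_0/x\rfloor$. Label the first $N_x$ arms to reach $x$ in order of arrival, breaking ties by index. By (3), at any relevant time every arm that has reached $x$ has a label.

The label of arm $i$ is known at time $\sigma_i(x)$. So the phase-$x$ increments of the labeled arms form an adapted sequence in $[-\eta,\eta]^{N_x}$, with zeros for unassigned labels. We apply Lemma 2 to this sequence, with the $K=|\mathcal G|^2$ multipliers
$$\alpha_{i,s}=\min\{1,z/E_{i,s-1}\}\,\mathbf 1\{s\le\sigma_i(c)\},\qquad (z,c)\in\mathcal G^2.$$
Call the resulting maximum $Q_x^*$.

For predictable weights $f_i\ge0$, (A2) and the inequality of arithmetic and geometric means give
$$\sum_{i,j}f_if_j\operatorname{Cov}_{s-1}(Y_{i,s},Y_{j,s})_+\le w\sum_if_i^2\operatorname{Var}_{s-1}(Y_{i,s}). \tag{10}$$
Split each conditional second moment into a covariance and a product of drifts. By (10) and Lemma 1,
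$$\sum_iP_{ii}\le8N_x,\qquad\sum_{i,j}P_{ij}\le8wN_x+2\mu N_x^2.$$
Lemma 2 therefore gives $\mathbb EQ^*_x\lesssim wN_x+\kappa N_x^2$. Separately, at most $m$ coordinates move in a round, so Cauchy–Schwarz and Lemma 1 give $\mathbb EQ^*_x\le8mN_x$.

Now consider grid points with
$$\delta c_0/4\le z\le c\le c_0,\qquad a\le c. \tag{11}$$
For these, $G_{i,s}=\sum_{x\in\mathcal X}(2x/z)\,\alpha_{i,s}\,y^x_{i,s}$. At every relevant time, the triangle inequality in $\ell^2$ gives
$$\sqrt{Q_t}\lesssim\sum_{x\in\mathcal X}\frac{x}{c_0}\sqrt{Q_x^*}.$$
The right side does not depend on $t$, $z$ or $c$. By Minkowski's inequality, its $L^2$ norm is at most a constant times
$$\sum_{x\in\mathcal X}\Big(\sqrt{wrx/c_0}+r\sqrt\kappa\Big)\lesssim\sqrt{wr}+|\mathcal X|\,r\sqrt\kappa.$$
By the second bound on $\mathbb EQ^*_x$, the norm is also $\lesssim\sqrt{mr}$. Markov's inequality now shows that, with probability at least $1-p/2$,
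$$Q_t\lesssim\varepsilon^2r^2/\ell\quad\text{for all relevant }t\text{ and all }(z,c)\text{ satisfying (11)}. \tag{12}$$

**Step 2: the amount invested.** We claim that, with probability at least $1-p/2$,
$$zB_t\le k(1+C_1\varepsilon)\qquad\text{for all }t, \tag{13}$$
where $C_1\ge1$ depends only on $\delta$. Note that $zB_t$ does not depend on $z$ or $c$. If $a=1$, it equals $k$.

Suppose that $a>1$. Each non-null arm contributes at most $2a$ to $zB_t$. Together they contribute at most $2^{1-J}c_0|\mathcal H_1|\lesssim\varepsilon k$.

The nulls contribute at most $\sum_{i\in\mathcal H_0}E_{i,t\wedge\sigma_i(a)}$, which is a supermartingale starting from at most $k$. A null arm enters phase $x$ with probability at most $1/x$. By (10) and Lemma 1, the martingale part of this process has variance at most
$$wk\sum_{x=1,2,4,\dots,a/2}\frac{8(2x)^2}{x}\lesssim wka\lesssim\frac{wk^2}{r}.$$
Doob's $L^2$ maximal inequality proves (13).

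**Step 3: choosing the parameters.** Work on the event where (12) and (13) hold. Let $t$ be a relevant time satisfying (6), and write $n=|\mathrm{BH}_t|$ and $\varepsilon'=\varepsilon+1/L$. Condition (6) gives $C\varepsilon\le\log(1/\delta)$, so for large $C$ we may assume that $C_1\varepsilon\le1$.

Choose the following grid points:

- $c$ is the largest one not exceeding $k/(\delta n)$;
- $z=c$ if $m\ge\gamma n$, and otherwise $z$ is the largest one not exceeding $k/(\gamma n)$;
- $b$ is the smallest one that is at least $(k/z)(1+C_1\varepsilon)$;
- $1/u$ is the smallest one that is at least $\ell/\varepsilon$.

All four targets lie in $[1,2k]$. For the last one, this follows from $\varepsilon\ge\varepsilon^2\ge\ell/r$. Each choice is therefore within a factor $2^{1/L}$ of its target.

These choices satisfy (11), $b\ge B_t$ and $b\ge\delta r$. By (12), $\rho_t\lesssim\varepsilon$. Since $\mathcal R_t(c)\supseteq\mathrm{BH}_t$, it suffices to prove that $\overline V_t(c)\le\gamma n$. Below, $C_2$ depends only on $\delta$, and we take $C\ge C_2+1$.

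If $m\ge\gamma n$, the first bound in (4) and condition (6) give
$$\overline V_t(c)\le\delta n\,e^{\eta\ell+C_2\varepsilon'}\le\gamma n.$$
If $m<\gamma n$, then $b(1+\rho_t)\le\gamma n(1+C_2\varepsilon')$ and $\log(c/z)\ge\log(\gamma/\delta)-1/L$. The second bound in (4) and condition (6) give
$$\overline V_t(c)\le\gamma n\;\frac{1+C_2\varepsilon'+\eta\ell m/(\gamma n)}{1+\log(\gamma/\delta)-1/L}\le\gamma n.\qquad∎$$

### B.3 Proof of Theorem 3

Both lower bounds compare a law $\mathbb P_{\rm ind}$ with independent arms to a law $\mathbb P_{\rm dep}$ under which certain *weak* arms are null. Suppose that some event has $\mathbb P_{\rm dep}$-probability at least $\beta/p$, and that conditioning on it turns $\mathbb P_{\rm dep}$ into $\mathbb P_{\rm ind}$. Then every valid procedure satisfies
$$\mathbb P_{\rm ind}(\text{more than a fraction }\gamma\text{ of the rejected arms are weak})\le p. \tag{14}$$

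Put $\gamma_1=(\gamma+\gamma')/2$, $g=\lceil\gamma_1r\rceil$, $c=k/(\delta r)$ and $z=k/(\gamma'r)$. Choose $\theta$ small and $r_0$ large, so that
$$\frac{1-\gamma_1}{1-\gamma}\le1-\theta,\qquad (1+\theta)g\le\gamma'r\,\frac{1-\theta}{1+2\theta}. \tag{15}$$

**Hypotheses and bets.** Rewards lie in $\{-1,0,1\}$. For a large integer $n$, define $d>0$ by $(1+\eta d)^n=\gamma'/\delta$. The null law puts mass $d/(1+d)$ on $0$ and divides the rest equally between $\pm1$. We use two kinds of bet:

- a *screening* bet has return $Y=\lambda X$, where $\lambda=\min\{\eta^2,\theta\}$;
- a *confirmation* bet has return $Y=\eta d$ if $X\ne0$, and $Y=-\eta$ if $X=0$.

Both returns have mean zero under the null, and both satisfy $|Y|\le\eta$ for large $n$.

**The instance.** Under $\mathbb P_{\rm ind}$, the first $r-g$ arms always return $1$. The others are weak and return independent uniform signs. No arm returns $0$, so all arms are non-null. All drifts lie in $[0,\eta^2]$ once $d\le\eta$, which proves claim 1.

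**The exploration rule.** First, query each of the first $r-g$ arms alone, with screening bets, until its wealth reaches $c$.

Next, query each remaining arm alone, with screening bets. Stop when its wealth reaches $z$, in which case it *passes*, or after $n_1$ pulls. The unstopped wealth of a weak arm is a martingale that tends to zero, and the stopped wealth is at most $z(1+\lambda)$. So for large $n_1$, each weak arm passes with probability at least $1/(z(1+2\theta))$. By (15), the expected number of passes is at least $(1+\theta)g$. For large $r_0$, at least $g$ arms pass with probability at least $1-\zeta/2$.

Finally, take the first $g$ arms that passed, or all of them if fewer passed. Give each of them $n$ confirmation bets, querying them in cyclic order, as many at a time as the width allows. After padding with empty queries, the horizon is
$$T=n_0+\lceil n\max\{1,g/m\}\rceil,$$
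where $n_0$ does not depend on $n$.

**The BH set.** Each confirmed arm ends with wealth at least $z\gamma'/\delta=c$. If $g$ arms pass, then $r$ arms reach $c$, and so $|\mathrm{BH}_T|\ge r$.

If $|\mathrm{BH}_T|=j>2r$, then at least $j/2$ weak arms reached $k/(\delta j)$ during screening. By Fact 1, the number that do so is binomial with mean at most $\delta j$. Since $\delta<1/2$, a Chernoff bound makes this event exponentially unlikely in $j$. The sum over $j>2r$ is at most $\zeta/2$ for large $r_0$. This proves claim 2.

**The hidden shock.** Under $\mathbb P_{\rm dep}$, each round independently has a shock with probability $d/(1+d)$. In a shock, all weak arms return $0$. Otherwise the rewards are as before. The reward vectors are i.i.d. across rounds, and every weak arm now has the null law.

Conditioning on no shock in $T$ rounds recovers $\mathbb P_{\rm ind}$. This event has probability $(1+d)^{-T}$. As $n\to\infty$,
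$$T\log(1+d)\to\frac1\eta\max\{1,g/m\}\log\frac{\gamma'}\delta<\log\frac p\beta,$$
by (7) and $g\le\gamma'r$. Thus (14) holds for large $n$.

A set in which at most a fraction $\gamma$ of the arms are weak has size at most $(r-g)/(1-\gamma)$. By (15), this is at most $(1-\theta)r$, which proves claim 3. ∎

### B.4 Proof of Theorem 4

Choose $\tau\in(0,1/4)$ and $\gamma_1\in(\gamma,1)$ such that
$$\Lambda':=\Lambda^{1-2\tau}/(1+\tau)^2>\gamma_1/\delta.$$
Let $\lambda=\tau\eta$. For a random sign $\xi$ with mean $\lambda$, let $D=\mathbb E\log(1+\lambda\xi)$, so that $\lambda^2/2\le D\le\lambda^2$. Define $T$ and $d$ by
$$T=\Big\lceil\frac{\log c}{(1-\tau)D}\Big\rceil,\qquad(1+\eta d)^T=\Lambda.$$
Below, $o(1)$ refers to $c\to\infty$ and is uniform in $\eta$. For large $c$, we have $\eta d\le\lambda^2$.

**The instance.** Rewards are defined by $1+\eta X=(1+\eta d)(1+\lambda\xi)$, where the $\xi$ are independent signs. Then $|X|\le\tau^2+2\tau<1$. A weak arm has $\mathbb E\xi=0$, and so has mean reward $d$. A strong arm has $\mathbb E\xi=\lambda$. Both types are non-null. Each arm is independently strong with probability $\pi$, where
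$$\frac{1-\pi}\pi=\frac{\gamma_1}{1-\gamma_1}\cdot\frac c{\Lambda'}.$$

Call an arm *early* if it reaches $c$ by time $(1-2\tau)T$. For $t\le T$, the unstopped log-wealth of a strong arm is the sum of $Dt$, a term in $[0,\log\Lambda]$, and a martingale with variance $O(\lambda^2T)=O(\log c)$. By Doob's inequality, with probability $1-o(1)$ a strong arm reaches $c$ by time $T$ and is not early.

**Posterior probabilities.** Given the data, the types are independent. The likelihood ratio of strong to weak for an arm is $Z=\prod(1+\lambda\xi)$, with the product taken over its pulls.

An arm that is not early is pulled more than $(1-2\tau)T$ times and ends with wealth at most $c(1+\tau)^2$. It therefore has $Z\le c/\Lambda'$, and its posterior probability of being weak is at least $\gamma_1$. Consequently,
$$\mathbb P_{\rm ind}(\text{an arm reaches }c\text{ and is not early})\ge\frac{(1-o(1))\pi}{1-\gamma_1}=(1-o(1))\frac{\Lambda'}{\gamma_1c}.$$
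An early arm has $Z\ge c/\Lambda$. By a change of measure,
$$\mathbb P_{\rm ind}(\text{an arm is early})\le(\pi+\Lambda/c)\,\mathbb P(\text{early}\mid\text{strong})=o(1/c).$$

Choose $\zeta'>0$ with $\gamma_1(1-\zeta'/\zeta)>\gamma$. Recall that $\Lambda'/\gamma_1>1/\delta$. Take $c$ large and then $k_0$ large. By Hoeffding's inequality, with probability at least $1-\zeta/2$, at least $k/(\delta c)$ arms reach $c$ and at most $\zeta'k/c$ arms are early. Call this event $\mathcal E$. On $\mathcal E$, e-BH rejects every arm that reached $c$, which proves claim 1.

**The hidden shock.** Under $\mathbb P_{\rm dep}$, draw the types as before. In each round, independently with probability $d/(1+d)$, replace the rewards of all weak arms by $-1$. Given the types, the reward vectors are i.i.d. and the weak arms have mean zero. Since $(1+d)^\eta\le1+\eta d$, the probability of no shock is
$$(1+d)^{-T}\ge\Lambda^{-1/\eta}\ge\beta/p.$$
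Thus (14) holds for each assignment of types, and hence also after averaging over them.

Suppose that $\mathcal E$ occurs and the procedure rejects at least $\zeta k/c$ arms. Given the data and the rejection set, the weak fraction of that set has mean at least $\gamma_1(1-\zeta'/\zeta)>\gamma$ and variance at most $c/(\zeta k)$. For large $k_0$, it exceeds $\gamma$ with conditional probability at least $1-\zeta/2$. By (14), this situation has probability at most $p+\zeta/2$. Adding $\mathbb P_{\rm ind}(\mathcal E^c)\le\zeta/2$ proves claim 2. ∎

### B.5 Proofs of the corollaries

*Corollary 1.* Here $\ell=O(\log\log k)$. In either case, the first term on the right of (6) tends to zero. In the first case, $m\ell/r\to0$. In the second case we may take $\mu\le\eta$, and then $\kappa\ell\to0$ and $w\ell/r\to0$. Letting $p\to0$ and $J\to\infty$ slowly enough gives $\varepsilon\to0$, and Theorem 2 applies.

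*Corollary 2.* We have $\eta\ell=\eta\log(1/\beta)+o(1)=O(1)$, and
$$\kappa\ell=\eta\ell\,\big(\mu/\eta+\eta\log(L/\eta)\big)\to0.$$
So again $\varepsilon\to0$ for slowly varying $p$ and $J$. When $|\mathrm{BH}_t|\ge r$, the right side of (6) is at most $\log(\gamma/\delta^*)+o(1)$. This proves part 1.

For part 2, choose $\gamma'>\gamma$ with $\log(\gamma'/\delta)<(\gamma/\gamma')\log(\gamma/\delta^*)$. Since $\delta^*<\gamma$ and $\eta\to0$, we have $\beta\to0$. For any fixed $p$, condition (7) then holds for large $k$. Apply Theorem 3 with both of its error probabilities set to $\zeta/2$. Its instance has $w=1$, $\mu=\eta^2$ and $|\mathcal H_1|=k=O(r)$, so the resulting sequence is regular. ∎
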